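# Joint Pricing and Scheduling in EV Charging Networks: A Counterexample and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A charging station with limited capacity must quote a price and fix a schedule for each electric vehicle before it knows who will arrive next. Bostandoost, Sun, Joe-Wong and Hajiesmaili proposed a posted-price algorithm for this problem. Their main theorem states that it is $O(\ln\theta)$-competitive for social welfare, where $\theta$ measures the spread of values, parking times and energy costs. We show that this theorem is false as stated: with their pricing function, the ratio can be $\Omega(\theta\ln\theta)$. We then replace the flat first segment of that function by a linear one and give a short, self-contained proof that the ratio is at most $40+76\ln\theta$. The proof needs only the original assumptions: small charging rates, bounded value densities and parking times, electricity prices below the lowest value density, and $\theta\ge2$.

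## 1 Introduction

Electric vehicles (EVs) parked at a public station share a limited power supply. The operator can manage this supply through prices, which decide who charges, and through schedules, which decide when. Drivers want a firm offer on arrival, so both decisions precede any knowledge of later demand. *How much social welfare does this uncertainty cost?*

Bostandoost, Sun, Joe-Wong and Hajiesmaili [3] study this question through an online posted-pricing algorithm, OPA. Their main theorem [3, Theorem 1] asserts that OPA with a specific pricing function $\phi^*$ has competitive ratio $O(\ln\theta)$, where

$$\theta=\frac{U\,D^{\max}/D^{\min}}{L-p^{\max}}.$$

Here $[L,U]$ is the range of values per unit of energy, $[D^{\min},D^{\max}]$ is the range of parking times, and $p^{\max}$ bounds the electricity price.

Our aim is a simpler proof of this guarantee. **The literal statement cannot be proved, because it is false.** We prove it after one change to the pricing function, and we show that a change of this kind is necessary.

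Section 2 sets up the problem. Section 3 describes the algorithm, states the results and gives the counterexample. Section 4 proves the upper bounds. Section 5 reviews related work, and Section 6 concludes.

### 1.1 Contributions

The function $\phi^*$ equals $L$ at low utilization and then grows exponentially. We replace its flat segment by a line that rises from the electricity price to $L$. The algorithm, the exponential segment and all parameters stay the same. Under the assumptions of [3], the resulting competitive ratio is at most $40+76\ln\theta$ (Theorem 1). The result covers the whole model, with all-or-nothing admission, flexible schedules and time-varying energy cost. It also replaces the assumption of infinitesimal rates by an explicit bound.

The flat segment cannot be kept. The ratio of $\phi^*$ can be $\Omega(\theta\ln\theta)$, and that of any pricing function that never drops below $L$ can be $\Omega(\theta)$ (Theorem 2). Our proof does give $O(\ln\theta)$ for $\phi^*$ under the extra assumption that all value densities exceed $L$ by a fixed factor (Theorem 3).

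### 1.2 The Significance of the Theoretical Results

The analysis in [3] splits the instances into two classes. For the first, it uses a dual program with four families of variables, the KKT conditions and a differential equation. For the second, it partitions the horizon and argues through several cases from a worst-case utilization profile.

Our proof treats all instances together. It assigns one number to each time slot and rests on two short lemmas: these numbers sum to at most twice the online welfare, and they are large around a full slot. No outside result is used.

Logarithmic bounds were already known when each request has a fixed schedule and the resource is free [6], and Amidu, Elbassioni and Gabor [1] gave a short proof in that setting. There, a request loads every slot of its window equally, so a full slot has heavily loaded neighbors. A flexible EV may load one slot and skip the next. We handle this with an exchange argument: an EV that does so shows that the skipped slot is already expensive. Section 5 identifies the ideas that we take from earlier work.

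## 2 Problem Statement

We use the model of [3]. Time consists of slots $t\in\{1,\dots,T\}$. Each slot has capacity $C$ and a known electricity price $p_t$. EVs $n=1,\dots,N$ arrive one at a time. EV $n$ reveals a window $\mathcal T_n$ of consecutive slots, an energy demand $E_n>0$ and a per-slot rate limit $R_n$. Its value $v_n$ is private. The operator posts a price $\xi_n$, and the EV accepts exactly when $v_n\ge\xi_n$.

**Offline social welfare maximization problem.** A *schedule* for EV $n$ is a vector $y_n=(y_{nt})_t$ that vanishes outside $\mathcal T_n$ and satisfies $0\le y_{nt}\le R_n$ and $\sum_t y_{nt}=E_n$. The offline optimum chooses a set $S$ of EVs and a schedule for each:

$$\mathrm{OPT}=\max\ \sum_{n\in S}\Big(v_n-\sum_t p_ty_{nt}\Big)\quad\text{subject to}\quad\sum_{n\in S}y_{nt}\le C\ \text{ for all }t. \tag{1}$$

The formulation in [3] also allows delivering more than $E_n$, which never helps.

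**Online problem.** An online algorithm fixes the price and schedule of each EV without seeing later EVs. We write $\mathrm{ALG}$ for its welfare. It is $\pi$-competitive if $\mathrm{OPT}\le\pi\,\mathrm{ALG}$ on every instance.

**Assumptions.** Let $\theta$ be as in Section 1, and put $\alpha=1+2\ln\theta$.

**Assumption 1** (Small rates). $R_n\le C/(3\alpha)$ for all $n$.

**Assumption 2** (Bounded value density). $L\le v_n/E_n\le U$ for all $n$.

**Assumption 3** (Bounded availability). $D^{\min}\le|\mathcal T_n|\le D^{\max}$ for all $n$, where the two bounds are positive integers.

**Assumption 4** (Bounded electricity price). $0\le p_t\le p^{\max}<L$ for all $t$.

In [3] the rates are infinitesimal relative to $C$, which implies Assumption 1. The strict inequality in Assumption 4 is needed for $\theta$ to be finite.

## 3 Algorithm and Results

### 3.1 The Online Posted-Pricing Algorithm

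A pricing function gives a unit price $\phi_t(w)$ for slot $t$ at utilization $w$, with $\phi_t(w)=+\infty$ for $w>C$. Let $w_t^{(n)}$ be the utilization of slot $t$ after EV $n$ is processed, with $w_t^{(0)}=0$. Let $Y_n$ be the set of schedules $y$ for EV $n$ that still fit, meaning that $w_t^{(n-1)}+y_t\le C$ for all $t$.

**Algorithm $\mathrm{OPA}(\phi)$** [3]. When EV $n$ arrives:

1. If $Y_n$ is empty, post $\xi_n=+\infty$. Otherwise choose a candidate schedule and a price by
$$\hat y_n\in\arg\min_{y\in Y_n}\sum_t\int_{w_t^{(n-1)}}^{w_t^{(n-1)}+y_t}\phi_t(u)\,du,\qquad \xi_n=\sum_t\phi_t\big(w_t^{(n-1)}+\hat y_{nt}\big)\,\hat y_{nt}. \tag{2}$$
2. If the EV accepts, charge it according to $\hat y_n$ and set $w^{(n)}=w^{(n-1)}+\hat y_n$. Otherwise set $w^{(n)}=w^{(n-1)}$.

Ties in (2) may be broken arbitrarily. The pricing function of [3] is

$$\phi_t^*(w)=\begin{cases}L,&0\le w<C/\alpha,\\ p_t+(L-p_t)\,e^{\alpha w/C-1},&C/\alpha\le w\le C.\end{cases}$$

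The corrected function continues the exponential segment to the left along its tangent:

$$\phi_t^\circ(w)=\begin{cases}p_t+(L-p_t)\,\alpha w/C,&0\le w<C/\alpha,\\ p_t+(L-p_t)\,e^{\alpha w/C-1},&C/\alpha\le w\le C.\end{cases}$$

### 3.2 Main Results

**Theorem 1.** *Under Assumptions 1–4, if $\theta\ge2$, then $\mathrm{OPA}(\phi^\circ)$ has competitive ratio at most $2+38\alpha=40+76\ln\theta$.*

The hypothesis $(U/L)(D^{\max}/D^{\min})\ge2$ of [3, Theorem 1] implies $\theta\ge2$. Theorem 1 therefore gives that statement in full, with $\phi^\circ$ in place of $\phi^*$. Its proof is in Section 4. The next theorem shows why $\phi^*$ has to be replaced.

**Theorem 2.** *Let $D\ge2$ be an integer. Take $L=1$, $U=2$, $p^{\max}=0$, $D^{\min}=1$ and $D^{\max}=D$, so that $\theta=(U/L)(D^{\max}/D^{\min})=2D$.*

*(i) There are instances satisfying Assumptions 1–4, with arbitrarily small rate limits, on which $\mathrm{OPA}(\phi^*)$ has $\mathrm{OPT}/\mathrm{ALG}\ge\alpha\theta/8$.*

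*(ii) If $\phi_t(w)\ge L$ for all $t$ and $w$, there are such instances on which $\mathrm{OPA}(\phi)$ has $\mathrm{OPT}/\mathrm{ALG}\ge\theta/2$.*

*Proof.* Let $K$ be a large integer, and give every EV the rate limit $R=C/K$. First, $K$ *short* EVs arrive with window $\{1\}$ and demand $R$. Then $K$ *long* EVs arrive with window $\{1,\dots,D\}$, demand $DR$ and value $DR$. Each EV has only one schedule. Serving all the long EVs is feasible, so $\mathrm{OPT}\ge DC$. Let $w$ be the utilization of slot 1 after the short EVs.

(i) Give each short EV the value $2R$. Such an EV accepts exactly when serving it leaves the utilization at most $(1+\ln2)C/\alpha$. This threshold is below $C$, so the last short EV declines, and $\phi_1^*(w+R)>2$. Every other slot has unit price at least 1. Each long EV is thus quoted more than $(D+1)R$ and declines. Hence $\mathrm{ALG}=2w<4C/\alpha$, and the ratio is at least $\alpha D/4=\alpha\theta/8$.

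(ii) Give each short EV the value $R$. Either all of them accept and $w=C$, or the last one declines. In both cases $\phi_1(w+R)>1$. Each long EV is thus quoted more than $DR$ and declines. Hence $\mathrm{ALG}\le C$, and the ratio is at least $D=\theta/2$. ∎

The example locates the error in [3]. Equation (9a) there sets the dual variable of a slot to zero when its final utilization is below $C/\alpha$. The proof of dual feasibility [3, Lemma 6] then checks constraint (8c) as if that variable were $L-p_t$. In our example, slots $2,\dots,D$ are of this kind. They contribute to the price that drives the long EVs away, yet they earn nothing.

The original function does work when values stay away from $L$.

**Theorem 3.** *Under Assumptions 1–4, suppose that $\theta\ge2$ and that, for some $\kappa>0$, every EV has $v_n\ge(1+\kappa)LE_n$. Then $\mathrm{OPA}(\phi^*)$ satisfies $\mathrm{OPT}\le(1+1/\kappa)(1+35\alpha)\,\mathrm{ALG}$.*

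## 4 Competitive Analysis

Throughout this section, Assumptions 1–4 hold, $\theta\ge2$, and $\phi$ is either $\phi^\circ$ or $\phi^*$.

### 4.1 Roadmap for the Proof

Measure energy in units of $C/\alpha$. This multiplies all unit prices and value densities by the same factor, and leaves $\theta$, the posted prices and the welfare unchanged. We now have $C=\alpha$ and $R_n\le1/3$. Put

$$c_t=L-p_t,\qquad c=L-p^{\max},\qquad g(w)=\begin{cases}w,&0\le w\le1,\\ e^{w-1},&w\ge1.\end{cases}$$

On $[0,C]$ we have $\phi_t^\circ=p_t+c_tg$ and $\phi_t^*=p_t+c_t\max\{1,g\}$.

We use two elementary inequalities. First, $g$ is convex and $g'\le1+g$, so

$$g(w+y)-g(w)\le y\,\big(1+g(w+y)\big)\qquad\text{for }w,y\ge0. \tag{3}$$

Second, $\hat y_n$ minimizes a continuously differentiable function over the convex set $Y_n$. Its derivative at $\hat y_n$ toward any other point of $Y_n$ is nonnegative, which says that

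$$\xi_n\le\sum_t\phi_t\big(w_t^{(n-1)}+\hat y_{nt}\big)\,y_t\qquad\text{for all }y\in Y_n. \tag{4}$$

Let $\Delta_n$ be the welfare that the algorithm obtains from EV $n$. It equals $v_n-\sum_tp_t\hat y_{nt}$ if the EV accepts, and $0$ otherwise. Since $\phi_t\ge p_t$, in both cases

$$\Delta_n\ge\max\{0,\ v_n-\xi_n\}. \tag{5}$$

Let $W_t=w_t^{(N)}$ be the final utilization, and define $\lambda_t=c_t\,g(W_t)$. For $\phi^\circ$, this is the final markup over the electricity price. Call slot $t$ *full* if $W_t>C-1/3$.

**Lemma 4.** $\sum_t\lambda_t\le2\,\mathrm{ALG}$.

**Lemma 5.** *If slot $t$ is full, then $\sum_{s:\,|s-t|\le D^{\min}}\lambda_s\ge UD^{\max}/4$.*

*Proof of Theorem 1.* Take $\phi=\phi^\circ$, and average the markups over time:

$$\bar\lambda_t=\frac4{D^{\max}}\sum_{s:\,|s-t|<2D^{\max}}\lambda_s.$$

Each $\lambda_s$ appears in fewer than $4D^{\max}$ of these sums, so $\sum_t\bar\lambda_t\le16\sum_t\lambda_t$.

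Fix an optimal solution $(S,y^*)$ of (1). For $n\in S$, let $\Delta_n^*=v_n-\sum_tp_ty_{nt}^*$.

**Case (i): $\mathcal T_n$ contains a full slot.** Every $t\in\mathcal T_n$ is at distance less than $D^{\max}$ from that slot, so Lemma 5 gives $\bar\lambda_t\ge U$. Therefore

$$\Delta_n^*\le v_n\le UE_n\le\sum_t\bar\lambda_t\,y_{nt}^*. \tag{6}$$

**Case (ii): $\mathcal T_n$ contains no full slot.** Then $y_n^*\in Y_n$, because $R_n\le1/3$. By (5), (4) and the monotonicity of $\phi_t$,

$$v_n\le\Delta_n+\xi_n\le\Delta_n+\sum_{t\in\mathcal T_n}\phi_t\big(W_t+\tfrac13\big)\,y_{nt}^*. \tag{7}$$

Taking $y=1/3$ in (3) gives

$$g\big(W_t+\tfrac13\big)\le\tfrac32\,g(W_t)+\tfrac12. \tag{8}$$

Substituting (8) into (7) and subtracting the energy cost, we obtain

$$\Delta_n^*\le\Delta_n+\tfrac32\sum_t\lambda_ty_{nt}^*+\tfrac12\sum_tc_ty_{nt}^*.$$

The last sum equals $LE_n-\sum_tp_ty_{nt}^*$, which is at most $\Delta_n^*$. Hence $\Delta_n^*\le2\Delta_n+3\sum_t\lambda_ty_{nt}^*$.

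Now add the bounds from the two cases over $n\in S$. Using $\sum_{n\in S}y_{nt}^*\le C=\alpha$ and then Lemma 4,

$$\mathrm{OPT}\le2\,\mathrm{ALG}+\alpha\sum_t\big(3\lambda_t+\bar\lambda_t\big)\le2\,\mathrm{ALG}+19\alpha\sum_t\lambda_t\le(2+38\alpha)\,\mathrm{ALG}.\qquad∎$$

### 4.2 Proof of Lemma 4

The quantity $\sum_tc_t\,g(w_t^{(n)})$ starts at $0$, ends at $\sum_t\lambda_t$, and changes only when an EV accepts. By (3) and $c_tg\le\phi_t-p_t$, an accepting EV $n$ raises it by at most

$$\sum_t\hat y_{nt}\Big(c_t+c_t\,g\big(w_t^{(n)}\big)\Big)\le LE_n+\xi_n-2\sum_tp_t\hat y_{nt}\le2\Delta_n.$$

The last step uses $LE_n\le v_n$ and $\xi_n\le v_n$. Summing over $n$ proves the lemma. ∎

### 4.3 Proof of Lemma 5

Put $m=\ln\theta-1/6$, so that $0<m<C$. Let $B$ be the set of accepting EVs $n$ with $\hat y_{nt}>0$ and $w_t^{(n)}>1$. Together they receive at least $W_t-1>2m$ units of energy in slot $t$.

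Consider the $D^{\min}$ disjoint pairs

$$\{t-j,\ t-j+D^{\min}\},\qquad j=0,\dots,D^{\min}-1.$$

A window that contains $t$ meets every pair, since only $D^{\min}-1$ slots lie strictly between the two members. Each pair therefore has a member $s$ such that the EVs in $B_s=\{n\in B:s\in\mathcal T_n\}$ together receive at least $m$ in slot $t$. We claim that

$$\lambda_s\ge c\,g(m). \tag{9}$$

This is immediate if $W_s\ge m$, so assume $W_s<m$. Then some EV in $B_s$ receives less in slot $s$ than in slot $t$. Let $n$ be the last such EV, and write $a=w_s^{(n)}$ and $b=w_t^{(n)}$. Let $r$ be the total energy that the later members of $B_s$ receive in slot $t$. They receive at least $r$ in slot $s$, so

$$W_s\ge a+r,\qquad b+r\ge m.$$

Since $\hat y_{ns}<\hat y_{nt}\le R_n$ and $a<C$, moving a little of EV $n$'s energy from $t$ to $s$ gives another schedule in $Y_n$. By (4), $\phi_s(a)\ge\phi_t(b)$. As $b>1$, we have $\phi_t(b)>L$, and so $a>1$ too. Both prices thus lie on the exponential segment, and subtracting $L$ from them gives

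$$c_s\big(e^{a-1}-1\big)\ge c_t\big(e^{b-1}-1\big)\ge c\,\big(e^{b-1}-1\big).$$

Add the inequality $c_s\ge c$ and multiply by $e^r$. This yields $c_s\,g(a+r)\ge c\,g(b+r)$, and (9) follows because $g$ is increasing.

Finally, let $m_0=\ln2-1/6$, which lies in $(1/2,1)$. We have $m\ge m_0$ since $\theta\ge2$, and $g(w)e^{-w}$ is nondecreasing. Therefore

$$g(m)\ge g(m_0)\,e^{m-m_0}=m_0\,\theta/2\ge\theta/4.$$

We have found $D^{\min}$ distinct slots $s$ within distance $D^{\min}$ of $t$, each with $\lambda_s\ge c\theta/4=UD^{\max}/(4D^{\min})$. This proves the lemma and completes the proof of Theorem 1. ∎

### 4.4 Proof of Theorem 3

Take $\phi=\phi^*$. Lemmas 4 and 5 were proved for this function as well, so (6) and (7) hold with the same derivations. By (8), a slot that is not full has $\phi_t^*(W_t+\frac13)\le L+\frac32\lambda_t$. In either case, every $n\in S$ therefore satisfies

$$v_n-LE_n\le\Delta_n+\sum_t\big(\tfrac32\lambda_t+\bar\lambda_t\big)y_{nt}^*.$$

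Summing as before gives $\sum_{n\in S}(v_n-LE_n)\le(1+35\alpha)\,\mathrm{ALG}$. The hypothesis on values gives $\Delta_n^*\le v_n\le(1+1/\kappa)(v_n-LE_n)$, and the theorem follows. ∎

## 5 Related Work

One line of work concerns a single knapsack. Zhou, Chakrabarty and Lukose [7] obtained the optimal ratio $1+\ln(U/L)$ for small items, with a threshold that is flat at $L$ and then exponential. Their problem is the case of one slot and no energy cost, so the logarithmic order in Theorem 1 cannot be improved in general. The function $\phi^*$ has the same shape as their threshold. Theorem 2 shows that this shape fails once a request can span both busy and empty slots.

A second line concerns requests that use several resources or slots at once. Awerbuch, Azar and Plotkin [2] used exponential prices that vanish on an unused resource. They bounded the final prices by the online profit, and the forgone profit by the final prices. Our choice of a markup that starts at zero, Lemma 4 and Case (ii) follow their scheme, which can also be phrased in primal-dual terms [4]. A telescoping estimate like Lemma 4 appears in [3, Section 4.3] as well.

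For fixed schedules without resource cost, Sun et al. [6] proved a ratio logarithmic in the value and duration ratios, using a threshold that vanishes at zero. Amidu, Elbassioni and Gabor [1] gave a simpler primal-dual proof. Ekbatani, Feng, Kash and Niazadeh [5] obtained the optimal leading constant in a related job assignment model with large capacities. The factor-of-two split at the start of Lemma 5 is a variant of the left–right split in [1, Lemma 4.4], which also underlies the worst-case profile in [3].

The model, the algorithm, the exponential segment and the value of $\alpha$ are due to [3]. So is the idea of bounding the offline welfare near a full slot by $U$ times the nearby capacity. What we add is the counterexample, the tangent correction, the exchange argument for flexible schedules, and the averaged markups that remove the division into instance classes. We know of no earlier correction or alternative proof of [3, Theorem 1].

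## 6 Conclusions

The $O(\ln\theta)$ guarantee claimed in [3] fails because empty slots are priced at the lowest value density. Once the first segment starts at the electricity price, the guarantee holds under the original assumptions and follows from two short lemmas.

We have not optimized the constants or repeated the experiments of [3] with the corrected function. A natural next question is the best constant in front of $\ln\theta$ when schedules are flexible and energy is costly.
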